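# When Observing Mediators Erases the Lower Bound on Causes of Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a binary exposure act on a binary outcome through a known chain of complete mediators with mutually independent response mechanisms, raising the risk from $p_0>0$ to $p_1$. With binary mediators, positive evidence about a case cannot reduce the lower bound on the probability of causation. We ask how much of this assurance survives when mediators take up to $k$ values. We find an explicit function $\phi_{k,n}$ such that some $n$-step chain yields lower bound 0 for *every* possible observation of all its mediators if and only if $p_1\le\phi_{k,n}(p_0)$. With length unrestricted, this is impossible with two values, possible with three exactly when $p_1\le\min_{j\ge0}(jp_0+2^{-j})$, and always possible with four. More generally, the expected lower bound is at least $1-\phi_{k,n}(p_0)/p_1$. For fixed $k$, $n$ and $p_1<1$, this is attained for all small enough $p_0$. If the links leading to three-valued mediators must be arbitrarily close to deterministic, the threshold becomes $p_0\{1+\ln(1/p_0)\}$.

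## 1 Introduction

Learning more about a case can leave us less able to say what caused its outcome. Sometimes we can be sure of this before we look.

Suppose a solvent raises the risk of a disease from $1/3$ to $2/3$, and acts only through a blood marker. Among unexposed workers the marker is equally likely to be low or middling. Among exposed workers it is equally likely to be middling or high. A low marker rules out the disease, and either of the other levels carries risk $2/3$. Ben was exposed and fell ill. If the two stages operate independently, the probability that the solvent caused his illness lies in $[1/2,3/4]$.

Now we measure his marker. Perhaps the solvent moves everyone up one level. Then a middling reading proves causation, while a high reading is consistent with the solvent having made no difference to his health. Or perhaps it turns low into high and leaves middling alone. Then the two readings exchange their meanings. These accounts agree on every transition probability, so the bounds become $[0,1]$ whichever reading we obtain.

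This is an instance of *dilation* (Seidenfeld and Wasserman 1993). It cannot happen in the chains studied by Dawid, Humphreys and Musio (2019), henceforth DHM, where all mediators are binary. There, the lower bound given positive evidence is at least the simple bound $1-1/\mathrm{RR}$, where $\mathrm{RR}=p_1/p_0$ is the risk ratio. Averaged over what might be observed, the lower bound equals the simple bound. An investigator who traces such a process loses nothing in expectation.

We determine how far this assurance extends beyond two values. Call a chain *erasing* if, for an exposed case with a positive outcome, every possible observation of all the mediators gives lower bound 0. For each number of values and each length, we find exactly which pairs of risks admit an erasing chain.

Three regimes emerge. Binary mediators cannot erase any positive effect. Three-valued mediators can erase a risk ratio of about $\log_2(2/p_0)$, but no more, however many of them there are. Four-valued mediators can erase any finite risk ratio. They can do so in a homogeneous process whose transition matrix is close to the identity, and even when the probability of causation was identified before they were observed.

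### 1.1 Plan of paper

Bounds for one binary complete mediator are due to Dawid, Murtas and Musio (2016). DHM treat binary chains and optimise over all those with given risks. For a specified finite-state chain and a specified complete observation, sharp bounds can be computed by the methods of Lally, Kazemi and Paoletti (2025) and Zhou and Sun (2026). We start from their description of the feasible counterfactuals and optimise over the chain itself.

Section 2 fixes notation. Section 3 gives the main results, Theorems 1 and 2. Section 4 treats rare outcomes, homogeneous processes and partial evidence. Section 5 compares our results with others, and Section 6 concludes. The longer proofs are in three appendices.

## 2 Preliminaries

Let $M_0=X$ and $M_n=Y$ take values in $S_0=S_n=\{0,1\}$. The mediators $M_1,\dots,M_{n-1}$ take values in sets $S_i$ with at most $k$ elements, where $k\ge2$ and $n\geq 1$. Each link has a random response function $F_i:S_{i-1}\to S_i$, and $M_i=F_i(M_{i-1})$. As in DHM, we assume throughout that $X,F_1,\dots,F_n$ are mutually independent, with $\Pr(X=1)>0$.

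We know the transition matrices
$$P_i(s,t)=\Pr\{F_i(s)=t\},$$
and call the sequence $P_1,\dots,P_n$ a *$(k,n)$-chain*. A *model* for the chain is any choice of distributions for the $F_i$ having these margins. The potential outcomes are $Y_x=F_n\circ\dots\circ F_1(x)$, and the *risks* are $p_x=\Pr(Y_x=1)$. We are interested in risks satisfying
$$0<p_0<p_1\le1,$$
and assume this in all theorems and corollaries.

### 2.1 Records and causes of effects

For a case with $X=Y=1$ and no mediator observed, the probability of causation is $\mathrm{PC}=\Pr(Y_0=0\mid X=1,Y=1)$. Its minimum over models, $\mathrm{uLB}$, is at least the simple bound $\mathrm{sLB}=1-p_0/p_1$ (Tian and Pearl 2000).

A *record* is a sequence $z=(z_0,\dots,z_n)$ with $z_0=z_n=1$ and
$$\pi(z):=\prod_{i=1}^nP_i(z_{i-1},z_i)>0.$$
Thus $\sum_z\pi(z)=p_1$. Write $M=(M_0,\dots,M_n)$, and let $\mathrm{LB}(z)$ and $\mathrm{UB}(z)$ be the minimum and maximum over models of
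$$\mathrm{PC}(z):=\Pr(Y_0=0\mid M=z).$$
The *expected lower bound* is
$$\mathrm{eLB}:=\frac1{p_1}\sum_z\pi(z)\,\mathrm{LB}(z).$$
Since the minimising model may depend on $z$, we have $\mathrm{eLB}\le\mathrm{uLB}$. A chain is erasing exactly when $\mathrm{eLB}=0$.

The path the case would have followed without exposure is $W_0=0$, $W_i=F_i(W_{i-1})$. It ends at $W_n=Y_0$. The next lemma is the chain case of Theorem 1 of Zhou and Sun (2026); see also Lally, Kazemi and Paoletti (2025). We include the short proof.

**Lemma 1.** *Fix a record $z$ and put $a_i=P_i(z_{i-1},z_i)$. In any model, given $M=z$, the path $W$ is Markov, with transition matrices satisfying*
$$a_iQ_i(s,t)\le P_i(s,t)\quad\text{for all }s,t,\qquad Q_i(z_{i-1},z_i)=1.\tag{1}$$
*Conversely, any stochastic matrices satisfying (1) arise from some model.*

**Proof.** The event $M=z$ is the intersection of $\{X=1\}$ and the events $E_i=\{F_i(z_{i-1})=z_i\}$. Conditioning on it leaves the $F_i$ independent, and $Q_i(s,t)=\Pr\{F_i(s)=t\mid E_i\}$ satisfies (1).

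Conversely, with probability $a_i$ draw the values $F_i(s)$ independently from the rows of $Q_i$. Otherwise draw them from the rows of $(P_i-a_iQ_i)/(1-a_i)$. The margins are $P_i$, and $E_i$ occurs exactly under the first alternative. □

The rows of $Q_i$ can be chosen separately. When we specify only some of them, the others may be copied from $P_i$, apart from the row for $z_{i-1}$, which is fixed by (1).

### 2.2 Special case

Let $k=2$, and label the mediators so that each link has a positive effect. DHM show that the record consisting entirely of 1s has lower bound $(p_1-p_0)/\pi(z)$, and that all other records have lower bound 0. Hence $\mathrm{eLB}=\mathrm{sLB}$ for every binary chain.

## 3 Bounds from multi-valued mediators

Put $r=k-2$. For $x\ge0$ define
$$\phi_{k,n}(x):=\min_{0\le j\le n}\,(A_{n,j}\,x+B_{n,j}),\tag{2}$$
where
$$A_{n,j}=r^{n-1}+r^{n-2}+\dots+r^{n-j},\qquad 
B_{n,j}=\begin{cases}(r+1)^{-j}&(j<n)\\0&(j=n).\end{cases}$$
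Here $A_{n,0}=0$ and $0^0=1$. We call the $j$th term of (2) *line $j$*. Line 0 is the constant 1. If $k=2$ or $n=1$, then $\phi_{k,n}(x)=\min\{1,x\}$.

**Theorem 1.** *Every $(k,n)$-chain with risks $p_0,p_1$ satisfies*
$$\mathrm{eLB}\ \ge\ 1-\frac{\phi_{k,n}(p_0)}{p_1}.\tag{3}$$

**Proof.** See Appendix A. □

The difficulty is that each record has its own least favourable model, and the choice at an early link can depend on the whole remainder of the record. The proof removes this dependence by bounding each record's contribution with a concave function of a single number, the risk attached to the counterfactual state.

**Theorem 2.** *An erasing $(k,n)$-chain with risks $p_0,p_1$ exists if and only if*
$$p_1\le\phi_{k,n}(p_0).\tag{4}$$
*If (4) holds and $p_0\le1/2$, the chain can be chosen so that every record gives the bounds $[0,1]$.*

**Proof.** Necessity follows from Theorem 1. The construction is in Appendix B. □

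### 3.1 Erasing chains

Our constructions use the following criterion. We write $P_i(s,C)=\sum_{t\in C}P_i(s,t)$.

**Lemma 2.** *Suppose there are marked states $s_i^*\in S_i$, with $s_0^*=0$ and $s_n^*=1$, such that*
$$P_i(s,t)\le P_i\big(s_{i-1}^*,\{s_i^*,t\}\big)\quad\text{for all }i,s,t.\tag{5}$$
*Then the chain is erasing.*

**Proof.** Fix a record $z$. Whenever $s_{i-1}^*\ne z_{i-1}$, take $Q_i(s_{i-1}^*,\cdot)$ to be $P_i(s_{i-1}^*,\cdot)$ conditioned on the set $\{s_i^*,z_i\}$. By (5), this satisfies (1). Induction gives $W_i\in\{s_i^*,z_i\}$ for all $i$, so $Y_0=1$. □

Our examples have zero entries, and some have repeated rows, but erasure does not depend on these features. For fixed state spaces with at least two elements and fixed marked states, (5) defines a convex set of chains. This set has non-empty interior. Indeed, (5) is automatic for marked rows, and it is strict for the others if these are uniform and $P_i(s_{i-1}^*,s_i^*)=3/4$. So every chain satisfying (5) lies in the closure of an open set of erasing chains with positive entries and matrices of full rank.

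### 3.2 Special cases

**Corollary 1.** *When the length is unrestricted, an erasing chain with risks $p_0,p_1$ exists:*

1. *never, for $k=2$;*
2. *if and only if $p_1\le\min_{j\ge0}(jp_0+2^{-j})$, for $k=3$;*
3. *always, for $k\ge4$.*

**Proof.** The first part is immediate. For $k=3$,
$$\phi_{3,n}(x)=\min\Big\{nx,\ \min_{j<n}(jx+2^{-j})\Big\}.$$
This is at most $\min_{j\ge0}(jx+2^{-j})$, with equality once $x\ge2^{-(n-1)}$. For $k\ge4$, we have $\phi_{k,n}(x)=1$ once $r^{n-1}x\ge1$. □

The three-valued threshold is the polygon through the points $(2^{-j},(j+1)2^{-j})$, which is inscribed in the curve $x\log_2(2/x)$. Table 1 shows how quickly the regimes separate.

| Number of mediators | 1 | 2 | 3 | 4 | 5 | 6 | 7 or more |
|---|---|---|---|---|---|---|---|
| $k=2$ | .01 | .01 | .01 | .01 | .01 | .01 | .01 |
| $k=3$ | .02 | .03 | .04 | .05 | .06 | .07 | .076 |
| $k=4$ | .03 | .07 | .15 | .31 | .591 | .973 | 1 |
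| $k=5$ | .04 | .13 | .40 | 1 | 1 | 1 | 1 |

*Table 1: The threshold $\phi_{k,n}(p_0)$ at $p_0=.01$, rounded to three decimal places.*

## 4 Implications

### 4.1 Smallest expected lower bounds

Inequality (3) is attained when $p_1=\phi_{k,n}(p_0)$. It is also attained far above that threshold, provided the outcome is rare without exposure. Write $N=n-1$ for the number of mediators, and
$$\Gamma=1+(k-2)+\dots+(k-2)^{N}.$$

**Theorem 3.** *Let $k\ge3$ and $N\ge1$. Suppose $p_0\le(k-1)^{-N}$ and $p_0^{1/N}+p_1^{1/N}\le1$. Then the smallest value of $\mathrm{eLB}$ among $(k,n)$-chains with these risks is*
$$\max\{0,\ 1-\Gamma/\mathrm{RR}\}.$$

**Proof.** Line $n$ in (2) is $\Gamma x$, so Theorem 1 excludes any smaller value.

For the converse, give each mediator the states $\mathsf{lo},\mathsf{mid},\mathsf{hi}_1,\dots,\mathsf{hi}_r$. Treat $X=0$ as $\mathsf{mid}$ and $X=1$ as a high state. Put $\theta=p_0^{1/N}\le1/(r+1)$, and take $\eta\in[\theta,(1-\theta)/r]$. At each of the first $N$ links:

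- $\mathsf{lo}$ stays at $\mathsf{lo}$;
- $\mathsf{mid}$ stays at $\mathsf{mid}$ with probability $\theta$, and otherwise falls to $\mathsf{lo}$;
- a high state moves to each high state with probability $\eta$, to $\mathsf{mid}$ with probability $\theta$, and otherwise to $\mathsf{lo}$.

Let $Y=1$ unless $M_N=\mathsf{lo}$. The unexposed risk is $\theta^N=p_0$.

In a record, the mediators consist of $j$ high states followed by $N-j$ copies of $\mathsf{mid}$, for some $0\le j\le N$. So there are $\Gamma$ records. For each of them, (1) allows $Q_i(\mathsf{mid},\mathsf{mid})=\theta/a_i$ for $i\le N$, with the remaining mass on $\mathsf{lo}$. Hence $\pi(z)\{1-\mathrm{LB}(z)\}\ge p_0$, and $\mathrm{eLB}\le1-\Gamma/\mathrm{RR}$.

As $\eta$ crosses its range, the exposed risk moves continuously from $\Gamma p_0$ to at least $(1-\theta)^N\ge p_1$. This settles the case $p_1\ge\Gamma p_0$. At $\eta=\theta$ the chain is erasing, so $\phi_{k,n}(p_0)\geq\Gamma p_0$, and Theorem 2 covers smaller $p_1$. □

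In this range, the familiar $1-1/\mathrm{RR}$ is replaced by $1-n/\mathrm{RR}$ for three values, and by $1-(2^n-1)/\mathrm{RR}$ for four, each truncated at 0.

### 4.2 Homogeneous transitions

DHM pay particular attention to long chains in which each variable almost determines the next. One might hope that such chains are safe from erasure.

For $0<\delta<1$, call a chain *$\delta$-deterministic* if every row of $P_1,\dots,P_{n-1}$ has an entry of at least $1-\delta$. Call it *homogeneous* if the mediators share a state space, the values of $X$ are identified with two of its states, and the first $n-1$ links use one matrix $P'$. Neither definition restricts the last link, which produces the binary outcome.

**Theorem 4.** *Fix risks $p_0,p_1$.*

1. *Every $\delta$-deterministic $(3,n)$-chain with these risks satisfies*
$$\mathrm{eLB}\ge1-\frac{p_0}{p_1}\left\{1+\frac{\ln(1/p_0)}{1-\delta}\right\}.$$
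2. *If $p_1\le p_0\{1+\ln(1/p_0)\}$, then for all large $n$ there is an erasing homogeneous $(3,n)$-chain with these risks, whose matrix $P'$ tends to the identity as $n\to\infty$.*
3. *With four values, such chains exist whatever the risks. They can be chosen so that, with the mediators unobserved, $\mathrm{PC}$ is identified at $1-p_0$.*

**Proof.** Part 1 is proved in Appendix C. For the others, put $\theta=p_0^{1/N}$, with $N=n-1$ large enough that $\theta\ge1/2$. We identify $X=0$ with $\mathsf{mid}$ and $X=1$ with the top state, and apply Lemma 2 with $\mathsf{mid}$ marked.

For part 2, use the states $\mathsf{lo},\mathsf{mid},\mathsf{hi}$, and
$$P'=\begin{pmatrix}1&0&0\\1-\theta&\theta&0\\1-\theta-\mu&\mu&\theta\end{pmatrix},\qquad \mu=\frac{\theta(\mathrm{RR}-1)}N.$$
The hypothesis gives $\mu\le\theta\ln(1/\theta)\le1-\theta\le\theta$. Let $Y=1$ unless $M_N=\mathsf{lo}$. The risks are $\theta^N=p_0$ and $\theta^N+N\mu\theta^{N-1}=p_1$, and (5) holds.

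For part 3, use the states $\mathsf{lo},\mathsf{mid},\mathsf{hi}_1,\mathsf{hi}_2$, and
$$P'=\begin{pmatrix}1&0&0&0\\1-\theta&\theta&0&0\\0&0&\theta&1-\theta\\0&0&1-\theta&\theta\end{pmatrix}.$$
From these four states, let $Y=1$ with probabilities $0,1,p_1,p_1$. The risks are as required, and (5) holds. In every model, $Y_0$ is almost surely a function of $F_1,\dots,F_N$. Given those functions, $Y_1=1$ has probability $p_1$. So $Y_0$ and $Y_1$ are independent, and $\mathrm{PC}=1-p_0$. □

Thus erasing three-valued chains that are $\delta$-deterministic exist for every $\delta$ if and only if
$$p_1\le p_0\{1+\ln(1/p_0)\}.\tag{6}$$
Near-determinism lowers the three-valued threshold, in effect by changing the base of the logarithm. With four values it gives no protection.

When $p_1=1$, every link in part 3 is stochastically increasing in the displayed order of the states. Even so, a case seen at the top level throughout has lower bound 0.

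As an illustration, take $p_1=1$, $\theta=1/2$ and seven mediators. Before inspection, the probability of causation is exactly $127/128$. There are 128 possible records, and each has lower bound 0. Each also has upper bound 1, since (1) allows $Q_1(\mathsf{mid},\mathsf{lo})=1$.

### 4.3 Implications for data gathering

An investigator may inspect only some mediators, choose them in the light of earlier findings, or measure them with error. Call $R$ a *report* if its conditional distribution given $M$ is known, and it is independent of the $F_i$ given $M$.

**Corollary 2.** *In a $(k,n)$-chain, among cases with $X=Y=1$, the expected sharp lower bound given any report is at least $1-\phi_{k,n}(p_0)/p_1$. If the report consists of the values of $J$ prespecified mediators, $\phi_{k,n}$ may be replaced by $\phi_{k,J+1}$.*

**Proof.** In any model,
$$\Pr(Y_0=0\mid X=Y=1,R)=\mathrm E\{\mathrm{PC}(M)\mid X=Y=1,R\}\ge\mathrm E\{\mathrm{LB}(M)\mid X=Y=1,R\}.$$
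The right side does not depend on the model and has mean $\mathrm{eLB}$, so Theorem 1 applies.

For the second claim, compose the response functions between successive observed variables. Every model of the full chain then induces a model of the collapsed $(k,J+1)$-chain. The lower bound is therefore at least that of the collapsed chain. □

By Markov's inequality, the lower bound fails to exceed $1/2$ in at most a proportion $2\phi_{k,n}(p_0)/p_1$ of these cases. For example, take $p_0=.01$ and $p_1=.5$. With three-valued mediators, at least 69% of cases meet the balance of probabilities, whatever the length of the chain and whatever report is used. With seven four-valued mediators, all observed, it is possible that none does.

## 5 Comparisons with other bounds

**Unobserved mediators.** Mueller, Li and Pearl (2021) and Shu, Lei and Li (2026) use multi-valued mediators to improve upper bounds, without conditioning on their values in the case. Demuru, Musio and Dawid (2026) obtain sharp bounds for general outcomes with one binary mediator. Knowledge of a process restricts the set of models, so by itself it cannot widen an interval. Erasure comes from conditioning on the record.

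**Complete records.** Lally, Kazemi and Paoletti (2025) remark that wide one-step bounds can compound along a trajectory, and propose additional assumptions to narrow them. Zhou and Sun (2026) give a backward recursion for the sharp interval in a specified chain. Theorem 2 adds the exact conditions, over all chains, under which the lower endpoint can vanish for every record at once. We know of no earlier result of this kind for more than two values.

**Covariates.** Suppose we instead observe a pre-exposure covariate, with exposure randomised and the risks in each stratum known. The Fréchet bounds can then be attained in all strata by one model, and their average is at least $\mathrm{sLB}$ (see Mueller, Li and Pearl 2021). The records of a mediation chain differ from strata because several of them can be paired, in different models, with the same counterfactual path. In Theorem 3, exactly $\Gamma$ records are paired in this way with one path.

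**Prophet inequalities.** The curve in (6) also bounds the advantage of foresight in optimal stopping of variables in $[0,1]$ (Hill and Kertz 1983). There is an analogy, since our least favourable model is chosen with the whole record in view. Backward induction with concave bounding functions is a standard method in that subject, although we use none of its results.

## 6 Conclusion

The results suggest four points for investigators who work under the assumptions of Section 2.

1. That observing mediators leaves the lower bound unchanged on average is a guarantee specific to binary chains. One three-valued mediator can destroy it.
2. The possible loss is limited by the number of values and the number of mediators observed. With three values it remains limited at every length. With four, it can be total for any finite risk ratio.
3. Homogeneity, nearly deterministic links and identification before inspection do not together prevent erasure. Excluding it requires further information about the chain or its response functions.
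4. The erasure threshold is exact for all $k$, $n$ and risks. Above that threshold, for $k\ge3$ and $n\geq 2$, we have found the smallest expected lower bound only in the range of Theorem 3. Elsewhere (3) is valid, but we do not claim that it is attained.

## Appendix A. Proof of Theorem 1

### A.1 Concave bounds for each record

Let $v_i(s)$ be the probability of $Y=1$ when $M_i$ is set to $s$, and let $\ell_i=\min_sv_i(s)$. Then $v_{i-1}=P_iv_i$, so $\ell_{i-1}\ge\ell_i$. Also $v_0(0)=p_0$.

A *tail at level $i$* is a sequence $z=(z_i,\dots,z_n)$ with $z_n=1$ and $\pi(z):=\prod_{h>i}P_h(z_{h-1},z_h)>0$. The probabilities of the tails starting at $t$ sum to $v_i(t)$. For $s\in S_i$ put
$$D_z(s)=\pi(z)\max\,(Q_{i+1}\cdots Q_n)(s,1),$$
where the maximum is over stochastic matrices satisfying (1) along $z$. By Lemma 1,
$$p_1(1-\mathrm{eLB})=\sum_{\text{records }z}D_z(0).\tag{A.1}$$

A *gauge* is a concave non-decreasing function $\phi:[0,\infty)\to[0,1]$ with $\phi(y)\ge\min\{1,y\}$. Each $\phi_{k,\nu}$ is a gauge.

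Say that a gauge $\phi$ *controls level $i$* if, for each tail $z$ at that level, there is a concave non-decreasing function $g_z:[\ell_i,\infty)\to[0,\pi(z)]$, such that
$$D_z(s)\le g_z(v_i(s))\qquad(s\in S_i),\tag{A.2}$$
$$\sum_{z:\,z_i=t}g_z(y)\le\phi(y)\qquad(t\in S_i,\ y\ge\ell_i).\tag{A.3}$$
Level $n-1$ is controlled by every gauge: take $g_z(y)=\min\{\pi(z),y\}$. If $\phi$ controls level 0, then (A.1) is at most $\phi(p_0)$.

Suppose $\phi$ controls level $i$, where $1\le i\le n-1$, and write $\ell=\ell_i$. Let $\bar g_z$ interpolate $g_z$ linearly between successive points of $\{v_i(s):s\in S_i\}$, and be constant beyond the largest. Then $\bar g_z$ is concave and non-decreasing, lies between 0 and $g_z$, and still satisfies (A.2).

For a tail $z'=(w,z_i,\dots,z_n)$ at level $i-1$, put $a=P_i(w,z_i)$ and define
$$g_{z'}(y)=a\,\bar g_z\!\left(\ell+\frac{y-\ell}a\right)\qquad(y\ge\ell).\tag{A.4}$$
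This function is concave and non-decreasing, with values in $[0,\pi(z')]$.

**Lemma 3.** *The functions (A.4) satisfy (A.2) at level $i-1$.*

**Proof.** Let $q=Q_i(s,\cdot)$ be the row used in a maximiser for $D_{z'}(s)$. Since $aq(t)\le P_i(s,t)$ and $v_i(t)\ge\ell$,
$$a\sum_tq(t)\{v_i(t)-\ell\}\le v_{i-1}(s)-\ell.$$
Concavity and monotonicity now give
$$D_{z'}(s)\le a\sum_tq(t)\,\bar g_z(v_i(t))\le a\,\bar g_z\Big(\sum_tq(t)v_i(t)\Big)\le g_{z'}(v_{i-1}(s)).\qquad□$$

### A.2 Summing over records

Fix $w\in S_{i-1}$ and $y\ge\ell$, and put
$$\Delta=y-\ell,\qquad T=\sum_{z'\text{ starting at }w}g_{z'}(y).$$
Always $T\le v_{i-1}(w)\le1$.

**Lemma 4.** *Either $T\le\phi(\ell)$, or $\Delta>0$ and there are $m\in(\ell,1]$ and $b,\beta\ge0$, not both zero, such that*
$$rb+\beta\le1,\qquad\max\{b,\beta\}\,(m-\ell)\le\Delta,\tag{A.5}$$
$$T\le rb\,\phi(\ell+\Delta/b)+\beta m+(1-rb-\beta)\,\phi(\ell).\tag{A.6}$$
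*The first term is read as 0 when $b=0$. If $k=2$, then $b=0$. If $k=3$ and the chain is $\delta$-deterministic, then $\min\{b,\beta\}\le\delta$.*

**Proof.** Put $\alpha_t=P_i(w,t)$ and $G_t=\sum_{z:\,z_i=t}\bar g_z$. Then
$$T=\sum_{t:\,\alpha_t>0}\alpha_tG_t(\ell+\Delta/\alpha_t),\qquad G_t\le\phi,\qquad G_t\le v_i(t).$$
If $\Delta=0$, or if $v_i$ is constant, it follows that $T\le\phi(\ell)$.

Otherwise let $m$ be the second smallest distinct value of $v_i$, and put $d=\Delta/(m-\ell)$. A state with $v_i(t)=\ell$ contributes at most $\alpha_t\ell\le\alpha_t\phi(\ell)$ to $T$. For each other state put $b_t=\min\{\alpha_t,d\}$. When $\alpha_t>0$,
$$\alpha_tG_t(\ell+\Delta/\alpha_t)=b_tG_t(\ell+\Delta/b_t)+(\alpha_t-b_t)G_t(\ell).\tag{A.7}$$
This is trivial if $\alpha_t\le d$. If $\alpha_t>d$, it holds because $G_t$ is affine on $[\ell,m]$ and $\ell+\Delta/d=m$.

Choose a state $t^\circ$ with $v_i(t^\circ)=m$, and put $\beta=b_{t^\circ}$. For this state, the first term on the right of (A.7) is at most $\beta m$.

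Let $H$ consist of the states other than $t^\circ$ with $v_i(t)>\ell$ and $\alpha_t>0$. Then $|H|\le r$. Put $b=0$ if $H$ is empty, and $b=r^{-1}\sum_{t\in H}b_t$ otherwise. By concavity and monotonicity of $\phi$,
$$\sum_{t\in H}b_t\,\phi(\ell+\Delta/b_t)\le rb\,\phi(\ell+\Delta/b).$$
Adding the contributions, and using $G_t(\ell)\le\phi(\ell)$, gives (A.6). If $b=\beta=0$, this says $T\le\phi(\ell)$. Also $b,\beta\le d$ and $rb+\beta\le\sum_t\alpha_t=1$, which gives (A.5).

Finally, when $k=3$ and $b>0$, the numbers $b$ and $\beta$ are bounded by two different entries of one row of $P_i$. In a $\delta$-deterministic chain, at least one of these entries is at most $\delta$. □

### A.3 The induction

**Lemma 5.** *Let $r\ge1$, $\nu\ge1$ and $\phi=\phi_{k,\nu}$. For $1\le j\le\nu+1$, put $A=A_{\nu+1,j}$ and $B=B_{\nu+1,j}$. Then, for all $u\ge0$,*
$$r\phi(u)\le Au+rB,\tag{A.8}$$
$$r\phi(u)+u\le Au+(r+1)B.\tag{A.9}$$

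**Proof.** Write $L_h=A_{\nu,h}u+B_{\nu,h}$, so that $\phi(u)\le L_h$ for $0\le h\le\nu$.

If $j=\nu+1$, then $A=rA_{\nu,\nu}+1$ and $B=0$. Both claims follow from $\phi(u)\le L_\nu$.

If $j\le\nu$, then $A=rA_{\nu,j}$ and $B=(r+1)^{-j}\ge B_{\nu,j}$. So (A.8) follows from $\phi(u)\le L_j$. For (A.9) with $j=\nu$, use
$$r\phi(u)\le(r-1)L_\nu+L_{\nu-1}=(A-1)u+(r+1)B.$$
For (A.9) with $j<\nu$, use
$$r\phi(u)\le\Big(r-\frac1r\Big)L_j+\frac1rL_{j-1}=(A-r^{\nu-j-1})u+(r+1)B,$$
together with $r^{\nu-j-1}\ge1$. □

We now show that if $\phi=\phi_{k,\nu}$ controls level $i$, then $\phi_{k,\nu+1}$ controls level $i-1$. By Lemma 3, it is enough to prove $T\le\phi_{k,\nu+1}(y)$.

Call the situation *simple* if the first alternative of Lemma 4 holds, or if $b=0$. In that case (A.5), (A.6) and $\ell\le\phi(\ell)$ give
$$T\le\phi(\ell)+\Delta.\tag{A.10}$$
For $k=2$ the situation is always simple and $\phi(\ell)=\ell$. Hence $T\le\min\{1,y\}$, as required.

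Let $k\ge3$. Line 0 is dealt with by $T\le1$. Fix any other line $Ay+B$ of $\phi_{k,\nu+1}$. Then $A\ge1$, and (A.8) gives
$$\phi(\ell)\le A\ell+B.\tag{A.11}$$
In the simple situation, (A.10) therefore yields $T\le Ay+B$.

Otherwise put $u=\ell+\Delta/b$ and $c=\min\{b,\beta\}$. By (A.5), $m\le u$. We claim that
$$\beta(m-\ell)\le c(u-\ell).$$
For $\beta\le b$ this follows from $m\le u$. For $\beta>b$ the right side is $\Delta$, and it follows from (A.5). Consequently $\beta m\le cu+(\beta-c)\phi(\ell)$, and (A.6) becomes
$$T\le(b-c)\,r\phi(u)+c\,\{r\phi(u)+u\}+(1-rb-c)\,\phi(\ell).$$
All three coefficients are non-negative. Applying (A.8), (A.9) and (A.11) to the respective terms,
$$T\le A\{bu+(1-rb-c)\ell\}+B=A\big[\Delta+\{1-(r-1)b-c\}\ell\big]+B\le Ay+B.$$

This completes the inductive step. Starting from level $n-1$ and $\phi_{k,1}$, we find that $\phi_{k,n}$ controls level 0. Now (A.1) gives (3). □

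## Appendix B. Construction for Theorem 2

Since $p_1>p_0$, condition (4) forces $k\ge3$ and $n\ge2$. Give each mediator the states $\mathsf{lo},\mathsf{mid},\mathsf{hi}_1,\dots,\mathsf{hi}_r$. Treat $X=0$ as $\mathsf{mid}$ and $X=1$ as a high state. Take parameters
$$\theta_1,\dots,\theta_{n-1}\in[1/(r+1),1],\qquad\theta_n\in(0,1].$$
At link $i<n$:

- $\mathsf{lo}$ stays at $\mathsf{lo}$;
- $\mathsf{mid}$ stays at $\mathsf{mid}$ with probability $\theta_i$, and otherwise falls to $\mathsf{lo}$;
- a high state moves to each high state with probability $\min\{\theta_i,1/r\}$, and to $\mathsf{mid}$ with the remaining probability $\max\{0,1-r\theta_i\}$.

At the last link, $Y=1$ has probability 0 from $\mathsf{lo}$, and probability $\theta_n$ from every other state.

Every transition into a state other than $\mathsf{lo}$ or $Y=0$ has probability at most $\theta_i$. So (5) holds with $\mathsf{mid}$ marked, and the chain is erasing.

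**The risks.** Let $(x,w)$ be the values of $v_i$ at $\mathsf{mid}$ and at any high state. At level $n-1$ this pair is $(\theta_n,\theta_n)$. Passing backwards through a link with parameter $\theta$ maps it to
$$\begin{cases}(\theta x,\ w)&(\theta\ge1/r)\\ \big(\theta x,\ r\theta w+(1-r\theta)x\big)&(\theta\le1/r).\end{cases}$$
At level 0 it is the pair of risks.

Start with all parameters equal to 1. Lower them continuously, one at a time, in three stages.

1. Lower $\theta_1,\dots,\theta_{n-1}$ to $1/r$. This stage is empty if $r=1$. The exposed risk remains 1, so the pair of risks stays on line 0.

2. Lower $\theta_{n-1},\theta_{n-2},\dots,\theta_1$, in that order, to $1/(r+1)$. After $j$ of these have been lowered, the pair is
$$C_j=\left(\frac{r^{\,j+1-n}}{(r+1)^j},\ \frac{1+r+\dots+r^j}{(r+1)^j}\right)\qquad(0\le j\le n-1).$$
For $j\le n-2$, both $C_j$ and $C_{j+1}$ lie on line $j$. This follows from $A_{n,j}r^{\,j+1-n}=r+\dots+r^j$. The risks are affine in the parameter being varied, so the pair stays on line $j$ between these points.

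3. Lower $\theta_n$ towards 0. The point $C_{n-1}$ lies on line $n$, and the pair moves along that line towards the origin.

The unexposed risk $\theta_1\cdots\theta_n$ passes through every value in $(0,1]$. Stop when it equals $p_0$. The pair then lies on one of the lines in (2), so the exposed risk $w$ satisfies $w\ge\phi_{k,n}(p_0)\ge p_1$.

Multiply the row of $P_1$ for $X=1$ by $p_1/w$, and assign the missing mass to $\mathsf{lo}$. The risks are now $p_0$ and $p_1$, and (5) still holds.

**The upper bound.** Suppose $p_0\le1/2$. The first parameter to be lowered has some index $h<n$, and it reaches $1/2$ before any other parameter moves. Hence $\theta_h\le1/2$.

Fix a record $z$. If $z_h$ is high, put $i=h$, so that $a_i\le\theta_i\le1-\theta_i$. Otherwise let $i\le h$ be the link at which $z$ moves from a high state to $\mathsf{mid}$, so that $a_i\le1-r\theta_i\le1-\theta_i$.

In both cases $z_{i-1}$ is high, and (1) allows $Q_i(\mathsf{mid},\mathsf{lo})=1$. Before the last link, the path $W$ can occupy only $\mathsf{mid}$ and $\mathsf{lo}$. With this choice, therefore, $W_i=\mathsf{lo}$ and $Y_0=0$. So $\mathrm{UB}(z)=1$. □

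## Appendix C. Proof of Theorem 4, part 1

Put $\kappa=1/(1-\delta)$ and $\psi(y)=y+\kappa y\ln(1/y)$ on $[0,1]$, with $\psi(0)=0$. Let $\phi=\min\{1,\psi\}$ on $[0,1]$, and $\phi=1$ beyond. Since $\psi$ is concave and $\psi(1)=1$, the function $\phi$ is a gauge. We show that if $\phi$ controls level $i$, it also controls level $i-1$. The result then follows from (A.1).

We first note that
$$\phi(\lambda u)-u\le\lambda\{\phi(u)-u\}\qquad(0<u\le1,\ \lambda\ge1).\tag{C.1}$$
This is clear if $\phi(u)=1$. Otherwise $\phi=\psi$ near $u$, and $u\psi'(u)=\psi(u)-\kappa u\le\phi(u)-u$. Bounding $\phi(\lambda u)$ by the tangent at $u$ gives (C.1).

In the notation of Lemma 4, we must prove $T\le\phi(y)$. We may assume the second alternative of that lemma, with $r=1$. Put
$$\gamma=\max\{b,\beta\},\qquad c=\min\{b,\beta\}\le\delta,\qquad u=\min\{1,\ell+\Delta/\gamma\}.$$
Then $\ell<m\le u$. We claim that
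$$b\,\phi(\ell+\Delta/b)+\beta m\le\gamma\phi(u)+cu.\tag{C.2}$$
There are three cases.

- If $b\ge\beta$, then $\phi(\ell+\Delta/b)=\phi(u)$, and $m\le u$ gives the claim.
- If $b=0$, it follows from $m\le u\le\phi(u)$.
- If $0<b<\beta$, put $\lambda=\beta/b$. Then $\phi(\ell+\Delta/b)\le\phi(\lambda u)$, and (C.1) gives $b\phi(\lambda u)\le bu+\beta\{\phi(u)-u\}$. Adding $\beta m\le\beta u$ gives the claim.

Let $K=u-\ell-\ell\ln(u/\ell)\ge0$. Here and below, expressions at $\ell=0$ are interpreted by continuity. Since $\phi(\ell)\ge\ell+\ell\ln(1/\ell)$ and $u\le1$, we have $u-\phi(\ell)\le K$. So (A.6) and (C.2) imply
$$T\le\gamma\psi(u)+(1-\gamma)\psi(\ell)+cK.\tag{C.3}$$

Let $f(s)=s\ln s$ and $\bar y=\gamma u+(1-\gamma)\ell\le y$. Because $f'''<0$, the second divided difference $f[\ell,s,u]$ is decreasing in $s$. Therefore
$$\begin{aligned}
\gamma f(u)+(1-\gamma)f(\ell)-f(\bar y)&=\gamma(1-\gamma)(u-\ell)^2f[\ell,\bar y,u]\\
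&\ge\gamma(1-\gamma)(u-\ell)^2f[\ell,u,u]=\gamma(1-\gamma)K.
\end{aligned}$$
Since $\psi(s)=s-\kappa f(s)$, inequality (C.3) gives
$$T\le\psi(\bar y)+\{c-\kappa\gamma(1-\gamma)\}K.$$
Finally, $c\le\gamma\le1-c$, so $\gamma(1-\gamma)\ge c(1-c)\ge c/\kappa$. Hence $T\le\psi(\bar y)$. As also $T\le1$, we conclude that $T\le\phi(\bar y)\le\phi(y)$. □

## References

Dawid, A. P., M. Humphreys and M. Musio. 2019. "Bounding Causes of Effects with Mediators." arXiv:1907.00399. Published in *Sociological Methods & Research* 53 (2024): 28–56.

Dawid, A. P., R. Murtas and M. Musio. 2016. "Bounding the Probability of Causation in Mediation Analysis." In *Topics on Methodological and Applied Statistical Inference*. Springer. arXiv:1411.2636.

Demuru, G., M. Musio and A. P. Dawid. 2026. "Bounding the Probability of Causation for General Outcomes, with Covariates and Mediators." arXiv:2612.13511.

Hill, T. P. and R. P. Kertz. 1983. "Stop Rule Inequalities for Uniformly Bounded Sequences of Random Variables." *Transactions of the American Mathematical Society* 278: 197–207.

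Lally, J., M. Kazemi and N. Paoletti. 2025. "Robust Counterfactual Inference in Markov Decision Processes." arXiv:2502.13731.

Mueller, S., A. Li and J. Pearl. 2021. "Causes of Effects: Learning Individual Responses from Population Data." arXiv:2104.13730.

Seidenfeld, T. and L. Wasserman. 1993. "Dilation for Sets of Probabilities." *Annals of Statistics* 21: 1139–1154.

Shu, X., Z. Lei and A. Li. 2026. "General Probabilities of Causation with Causal Knowledge." arXiv:2608.12657.

Tian, J. and J. Pearl. 2000. "Probabilities of Causation: Bounds and Identification." *Annals of Mathematics and Artificial Intelligence* 28: 287–313.

Zhou, L. and X. Sun. 2026. "Sharp Bounds for Posterior Causal Attribution Given Complete Factual Records." arXiv:2611.11307.
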